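# Relative entropy and large deviations for exponentially ergodic lattice dynamics: a gapped ergodic theorem in dimension one and a counterexample in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an ergodic theorem for sequences of functions that are subadditive across gaps on only one scale out of many, a scale that one does not get to choose. We apply it to the stationary measure $\nu$ of any translation-invariant, finite-range, exponentially ergodic probabilistic cellular automaton or interacting particle system on $\mathbb Z$ with a finite alphabet. No positivity of the rates, monotonicity or reversibility is assumed. For every shift-invariant measure $\mu$, the ratio
$$\frac1n\log\frac{\mu_n(x_1^n)}{\nu_n(x_1^n)}$$
converges $\mu$-almost surely, and the mean of the limit is the rate function of a process-level large deviation principle for $\nu$. This holds although $\nu$ need not be upper decoupled. In every dimension $d\ge2$, we construct an exponentially ergodic probabilistic cellular automaton for which both conclusions fail.

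## 1 Introduction

Let $\mathcal A$ be a finite alphabet. We consider a translation-invariant Markov dynamics of finite range on $\mathcal A^{\mathbb Z^d}$, either a probabilistic cellular automaton or an interacting particle system, with transition kernels $P_t$. We ask whether fast relaxation forces its steady state to have a relative entropy rate and to satisfy a large deviation principle. Write $\Lambda_n=\{1,\dots,n\}^d$, and $\|\cdot\|_{\Lambda_n}$ for the total variation distance between marginals on $\Lambda_n$. The dynamics is *exponentially ergodic* if the following holds:

> There exist a stationary measure $\nu$, a number $\gamma>0$ and an $o(n)$-sequence $(b_n)_{n\in\mathbb N}$ such that
> $$\|P_t(\zeta,\cdot\,)-\nu\|_{\Lambda_n}\le \mathrm e^{b_n-\gamma t}\tag{1.1}$$
> for all configurations $\zeta$, all times $t$ and all $n\in\mathbb N$.

The stationary measure is then unique, and hence shift invariant. The answer turns out to depend on the dimension. Below, $\mu_n$ denotes the marginal of $\mu$ on $\Lambda_n$.

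**Theorem** (from Theorems 3.1 and 4.1). *Let $d=1$ and suppose that (1.1) holds. For every shift-invariant probability measure $\mu$, the possibly infinite limit*
$$\lim_{n\to\infty}\frac1n\log\frac{\mu_n(x_1^n)}{\nu_n(x_1^n)}$$
*exists $\mu$-almost surely. Its mean $h(\mu|\nu)$ vanishes only for $\mu=\nu$, and the empirical process under $\nu$ satisfies the large deviation principle with rate function $h(\,\cdot\,|\nu)$.*

*For each $d\ge2$, there is a probabilistic cellular automaton satisfying (1.1) for which the analogous limit fails to exist for an ergodic $\mu$, and for which the density of one letter satisfies no large deviation principle at speed $n^d$.*

For general stationary measures, such limits need not exist [Sh]. The usual remedy is a decoupling condition, as in the work of Ch.-É. Pfister [Pf] and of N. Cuneo, V. Jakšić, C.-A. Pillet and A. Shirikyan [CJPS]. The measure $\nu$ is *upper decoupled* if, for some $o(n)$-sequences $(c_n)$ and $(\tau_n)$ and all words $a\in\mathcal A^n$ and $b\in\mathcal A^m$,
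$$\nu\{x:x_1^n=a,\ x_{n+\tau_n+1}^{n+\tau_n+m}=b\}\le \mathrm e^{c_n}\nu_n(a)\nu_m(b).\tag{1.2}$$
R. Raquépas [Ra] deduced almost sure convergence from (1.2) through a gapped version of J.F.C. Kingman's theorem [Ki], with entropy estimation in view [CDEJR]. That paper is our starting point. However, the steady states considered here can violate (1.2), as Proposition 4.3 shows.

Earlier results on irreversible steady states use additional structure. Strong noise makes them Gibbsian [LMS]. Positive correlations give large deviation estimates for monotone events [LS], and there are results for the contact process [DS] and for Stavskaya's model [DM]. Relative entropy methods such as [JK] assume a Gibbsian stationary measure. J.-R. Chazottes, S. Gallo and D. Takahashi [CGT] obtain Gaussian concentration from coupling from the past, which bounds large deviations without giving a rate function. Spatial mixing does not settle the question either. The mixing that (1.1) directly provides is exponential, and W. Bryc and A. Dembo [BD], who prove large deviation principles under superexponential mixing, show that exponential mixing is insufficient.

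The idea of the proof is as follows. During a time $\delta n$, a block of length $n$ communicates only across a gap much shorter than $n$, and it forgets its past except with probability about $\mathrm e^{-\gamma\delta n}$. This error is too large to give (1.2). But blocks of very different lengths can be made to forget during disjoint periods of time, so the costs of failure add up over scales. On at least one scale out of many, most blocks must therefore decouple. Theorem 2.1 shows that this suffices. In dimension $d$, the cost per unit volume on scale $n$ is only of order $n^{1-d}$. For $d\ge 2$ this is summable over dyadic scales, which is what the counterexample exploits.

## 2 Gapped subadditivity on one scale out of many

All intervals of sites are intervals of integers. For a finite interval $I$ and $\epsilon>0$, let $I^\epsilon$ be the set of integers at distance at most $\epsilon|I|$ from $I$. For a family $\mathcal I$ of intervals, let $\|\mathcal I\|:=\sum_{I\in\mathcal I}|I|$.

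An *$(\epsilon,J,L)$-tower* in $[1,N]$ is a list $\mathcal I_1,\dots,\mathcal I_J$ of families of subintervals of $[1,N]$, called *levels*, such that:

- every interval has length at least $L$;
- within each level, the sets $I^\epsilon$ are pairwise disjoint;
- every interval is at least twice as long as each interval of a lower level.

A *selection* is a subfamily $\mathcal G$ of one level $\mathcal I_j$ with $\|\mathcal I_j\setminus\mathcal G\|\le\epsilon N$.

Given a measure-preserving system $(X,\mathcal F,\mu,T)$, with $\mu$ a probability measure, and functions $(f_n)_{n\in\mathbb N}$ on $X$, we write $f_I:=f_n\circ T^k$ for $I=[k+1,k+n]$.

**Theorem 2.1.** *Let $f_n:X\to[-\infty,\infty)$ be measurable. Suppose that, for almost every $x$ and every $\epsilon\in(0,1)$, there exist $J$ and $L$ such that*
$$f_N(x)\le\epsilon N+\max\Big\{-\frac N\epsilon,\ \max_{\mathcal G}\sum_{I\in\mathcal G}f_I(x)\Big\}\tag{2.1}$$
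*for all large $N$ and all $(\epsilon,J,L)$-towers in $[1,N]$, where $\mathcal G$ ranges over the selections. Then $f_n/n$ converges almost surely in $[-\infty,\infty]$ to a $T$-invariant function.*

Each level will be built by J.M. Steele's greedy procedure [St], with gaps as in [Ra]. That procedure places a gap only to the right of each interval, a limitation pointed out in the last remark of [Ra]. We obtain gaps on both sides by deleting a few intervals afterwards.

*Proof.* Set
$$g:=\inf_{k\ge0}\ \liminf_{n\to\infty}\frac{f_n\circ T^k}{n}.$$
We have $g\le g\circ T$, and the two sides have the same law, so they agree almost surely. It suffices to show that $\limsup f_N/N\le g$ almost surely on $\{g<\infty\}$. Fix $\eta\in(0,1/9)$, and put $\epsilon:=\eta^2$ and $G:=\max\{g,-\eta^{-1}\}+\eta$.

**Step 1.** We first discard a rarely visited set. Let $D^{A,K}$ consist of the points $x$ with $g(x)<\infty$ for which no pair $(k,n)$ satisfies
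$$A\le n\le K,\qquad 0\le k\le\eta n,\qquad f_n(T^kx)\le nG(x).\tag{2.2}$$
Since $G>g$ at these points, $D^{A,K}$ decreases to the empty set as $K\to\infty$. By Birkhoff's theorem, the frequency of visits to $D^{A,K}$ exists almost surely and has mean $\mu(D^{A,K})$. It is monotone in $K$, so it tends to $0$ almost surely.

We fix a typical $x$ with $g(x)<\infty$. Then $G$ is constant along its orbit, and for each $A\in\mathbb N$ there is $K(A)\ge A$ for which this frequency is less than $\eta$.

**Step 2.** Let $A\ge\eta^{-1}$ and $K=K(A)$. We claim that, for large $N$, there is a family $\mathcal I$ of subintervals of $[1,N]$, with lengths in $[A,K]$ and with disjoint sets $I^\epsilon$, such that
$$\|\mathcal I\|\ge(1-8\eta)N\qquad\text{and}\qquad f_I(x)\le|I|G(x)\quad\text{for all }I\in\mathcal I.$$

Start from $m=0$. If $T^mx\in D^{A,K}$, increase $m$ by $1$. Otherwise, take $(k,n)$ as in (2.2) for the point $T^mx$, retain the interval $[m+k+1,m+k+n]$, and increase $m$ by $k+n+\lceil\eta n\rceil\le(1+3\eta)n$. Stop once $m>N-3K$. For large $N$, the family $\mathcal S$ of retained intervals satisfies
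$$N-3K\le\eta N+(1+3\eta)\|\mathcal S\|,$$
and hence $\|\mathcal S\|\ge(1-5\eta)N$.

Suppose that $I\in\mathcal S$ lies to the left of $H\in\mathcal S$ and that $I^\epsilon$ meets $H^\epsilon$. The number $\sigma$ of sites between them satisfies
$$\eta|I|\le\sigma\le\eta^2(|I|+|H|).$$
This gives $|I|\le2\eta|H|$, and then $|I|+\sigma\le3\eta|H|$. Thus $I$ is contained in the $3\eta|H|$ sites preceding $H$. Deleting all such $I$ removes a total length of at most $3\eta N$ and leaves the desired family.

**Step 3.** Let $J$ and $L$ correspond to $x$ and $\epsilon$. Apply Step 2 with $A_1\ge\max\{L,\eta^{-1}\}$ and then with $A_{j+1}=2K(A_j)$ for $j<J$. This produces an $(\epsilon,J,L)$-tower in which every selection has total length between $(1-9\eta)N$ and $N$. By (2.1),
$$\limsup_{N\to\infty}\frac{f_N(x)}N\le\epsilon+\max\{-\epsilon^{-1},\,G(x),\,(1-9\eta)G(x)\}.$$
The right-hand side tends to $g(x)$ as $\eta\to0$ along a sequence. ∎

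## 3 Main result

We realize the dynamics through the usual graphical construction; see [Li] for background. Let $r\ge1$ be the range.

- In a *probabilistic cellular automaton*, each site $i$ is updated at each integer time. Its new letter is a random function of the previous pattern on $i+[-r,r]^d$.
- In an *interacting particle system*, the updates centred at $i$ occur at the times of a Poisson process of rate $1$. Each applies a random map to the pattern on $i+[-r,r]^d$.

The clocks are independent, and the random maps are independent and identically distributed. Their law is arbitrary, so any transition may be forbidden. Up to a change of the unit of time, this describes all translation-invariant systems of finite range of either kind.

In this section $d=1$, $T$ is the shift, and $\mathcal P$ is the compact convex set of shift-invariant probability measures, with the weak topology. The *empirical process* $R_n(x)\in\mathcal P$ is the uniform measure on the orbit of the periodic extension of $x_1^n$. The *waiting time* is $W_n(x,y):=\inf\{k\ge1:y_k^{k+n-1}=x_1^n\}$.

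**Theorem 3.1.** *Let $\nu$ be the stationary measure of an exponentially ergodic probabilistic cellular automaton or interacting particle system on $\mathcal A^{\mathbb Z}$, as above.*

*(i) For every $\mu\in\mathcal P$, the limit $\chi(x):=\lim_n-\frac1n\log\nu_n(x_1^n)\in[0,\infty]$ exists $\mu$-almost surely and is shift invariant. Hence*
$$h(\mu|\nu):=\int\lim_{n\to\infty}\frac1n\log\frac{\mu_n(x_1^n)}{\nu_n(x_1^n)}\,\mathrm d\mu(x)$$
*is well defined. If, for some $C$, all nonzero values of $\nu_n$ are at least $\mathrm e^{-Cn}$, then the limit and the integral may be exchanged.*

*(ii) Under $\nu$, the sequence $(R_n)$ satisfies the large deviation principle at speed $n$ with rate function $h(\,\cdot\,|\nu)$, which is affine and lower semicontinuous.*

*(iii) We have $h(\mu|\nu)=0$ if and only if $\mu=\nu$.*

*(iv) For every $\mu\in\mathcal P$, we have $\frac1n\log W_n(x,y)\to\chi(x)$ for $(\mu\otimes\nu)$-almost all $(x,y)$.*

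Apart from (1.1), we only use the finite speed of propagation. A *chain of length $k$* is a sequence of $k$ updates at strictly increasing times whose successive centres are at distance at most $2r$.

**Lemma 3.2.** *Consider the updates centred in a finite interval $K$ during a period of duration $t$. They contain a chain of length $k$ with probability at most $|K|(\rho t/k)^k$, where $\rho:=\mathrm e(4r+1)$.*

*If they contain no such chain, then any two evolutions that share these updates and agree initially on $K$ agree, at the end of the period, at all sites at distance at least $2rk$ from $\mathbb Z\setminus K$.*

*Proof.* In continuous time, the expected number of chains is at most $|K|(4r+1)^kt^k/k!$. In discrete time, there is no chain if $k>t$, and the bound is trivial otherwise.

A disagreement at distance more than $r$ from $\mathbb Z\setminus K$ was produced by a shared update. That update read an earlier disagreement at most $2r$ sites away. Starting at distance at least $2rk$, we can repeat this $k$ times, which yields a chain of length $k$. ∎

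*Proof of Theorem 3.1.* Let $(\xi_t)_{t\le0}$ be the stationary evolution, and let $\mathbf P$ denote the underlying probability. Fix $\epsilon\in(0,1)$ and put $M:=4\epsilon^{-2}$.

**Step 1.** We begin with a single interval $I$. For a small $\delta>0$, let
$$t_I:=\lfloor\delta|I|\rfloor,\qquad k_I:=\lfloor\epsilon|I|/(4r)\rfloor,\qquad I':=I^{\epsilon/2},$$
and consider the space-time regions
$$C_I:=I^\epsilon\times(-2t_I,0],\qquad Q_I:=I^\epsilon\times(-2t_I,-t_I].$$
Call $I$ *leaky* if the updates in $C_I$ contain a chain of length $k_I$. By Lemma 3.2, we can fix $\delta\le M/\gamma$ so that, for all long enough $I$,
$$\mathbf P(I\text{ is leaky})\le \mathrm e^{-M|I|}.\tag{3.1}$$

Let $Y_I$ be the pattern on $I'$ obtained from $\xi_{-2t_I}$ by applying only the updates in $Q_I$. Extend $Y_I$ by a fixed letter outside $I'$, apply only the updates in $I'\times(-t_I,0]$, and let $Z_I$ be the resulting pattern on $I$. If $I$ is not leaky, two applications of Lemma 3.2 give
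$$Y_I=\xi_{-t_I}|_{I'}\qquad\text{and}\qquad Z_I=\xi_0|_I.$$

Attach to each interval an independent uniform variable $U_I\in[0,1]$. Let $\mathcal H_I$ be generated by the history up to time $-2t_I$, the updates outside $C_I$, and the variables $U_H$ with $H\ne I$. The conditional law $p_I$ of $Y_I$ given $\mathcal H_I$ depends only on $\xi_{-2t_I}$. Put $c:=\gamma\delta/2$. Whatever the value of $\xi_{-2t_I}$, (1.1) and (3.1) give, for all long enough $I$,
$$\|p_I-\nu_{I'}\|\le \mathrm e^{b_{|I'|}-\gamma t_I}+\mathrm e^{-M|I|}\le \mathrm e^{-c|I|}.\tag{3.2}$$

Call $I$ *stale* if $U_I\,p_I(Y_I)>\nu_{I'}(Y_I)$, and *good* if it is neither stale nor leaky. Given $\mathcal H_I$, the probability that $Y_I=y$ and $I$ is not stale equals $\min\{p_I(y),\nu_{I'}(y)\}$. It follows that
$$\mathbf P(I\text{ is stale}\mid\mathcal H_I)\le \mathrm e^{-c|I|},\qquad \mathbf P(I\text{ is good},\ Z_I=a\mid\mathcal H_I)\le\nu_I(a).\tag{3.3}$$
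For the second bound, note that the left-hand side is at most
$$\sum_y\nu_{I'}(y)\,\mathbf P\big(\text{the updates in }I'\times(-t_I,0]\text{ have no chain of length }k_I\text{ and send }y\text{ to }a\big).$$
This is at most $\nu_I(a)$ by stationarity and Lemma 3.2. The second bound in (3.3) has no additive error, so it remains useful for words of arbitrarily small probability.

**Step 2.** We now decouple on one scale out of many, and prove (i). Let $J:=\lceil M/c\rceil$. Take $L\ge\max\{J,\epsilon^{-1}\}$ so large that Step 1 applies when $|I|\ge L$; increasing $L$ later is harmless. We claim that, for all large $N$, all $(\epsilon,J,L)$-towers in $[1,N]$ and all $E\subseteq\mathcal A^N$,
$$\nu_N(E)\le \mathrm e^{\epsilon N}\max\Big\{\mathrm e^{-N/\epsilon},\ \max_{\mathcal G}\Big(\bigotimes_{I\in\mathcal G}\nu_I\Big)(E_{\mathcal G})\Big\},\tag{3.4}$$
where $E_{\mathcal G}:=\{(x|_I)_{I\in\mathcal G}:x\in E\}$.

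Let $H\neq I$ be intervals of the tower with $|H|\ge|I|$. If they are on the same level, then $C_H\cap C_I=\emptyset$. In that case $Z_H$ and the events that $H$ is stale or leaky are $\mathcal H_I$-measurable. If $H$ is on a higher level, then $t_H\ge2t_I$ and $Q_H\cap C_I=\emptyset$, so the event that $H$ is stale is again $\mathcal H_I$-measurable.

We may therefore apply (3.3) repeatedly, starting from a shortest interval. For any set $\mathcal S$ of intervals of the tower, and any subfamily $\mathcal G$ of one level, this gives
$$\mathbf P(\text{all }I\in\mathcal S\text{ are stale})\le \mathrm e^{-c\|\mathcal S\|},\tag{3.5}$$
$$\mathbf P(I\text{ is good and }\xi_0|_I=a_I\text{ for all }I\in\mathcal G)\le\prod_{I\in\mathcal G}\nu_I(a_I).\tag{3.6}$$

Each level has at most $N/L$ intervals, and they are leaky independently of each other. Hence
$$\mathbf P(\text{on some level, the leaky intervals have total length}>\epsilon N/2)\le J2^{N}\mathrm e^{-2N/\epsilon}.\tag{3.7}$$
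By (3.5), the stale intervals of the whole tower have total length greater than $J\epsilon N/2$ with probability at most
$$2^{JN/L}\mathrm e^{-cJ\epsilon N/2}\le2^N\mathrm e^{-2N/\epsilon}.$$
For large $N$, these two events together have probability at most $\mathrm e^{-N/\epsilon}$. Outside them, the good intervals of some level form a selection. There are at most $J2^{N/L}\le \mathrm e^{\epsilon N}-1$ selections, so summing (3.6) yields (3.4).

When $E$ is a single word, (3.4) is the hypothesis (2.1) for $f_n(x)=\log\nu_n(x_1^n)$. Theorem 2.1 gives the existence and invariance of $\chi$. By the Shannon–McMillan–Breiman theorem, $-\frac1n\log\mu_n(x_1^n)$ converges almost surely and in $L^1(\mathrm d\mu)$ to an invariant function whose mean is the entropy $h(\mu)$. Therefore
$$h(\mu|\nu)=\int\chi\,\mathrm d\mu-h(\mu).\tag{3.8}$$
In particular, $h(\,\cdot\,|\nu)$ is affine, and $h(\mu|\nu)$ is the average of its values over the ergodic components of $\mu$.

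The last assertion of (i) follows from bounded convergence if $\mu_n\ll\nu_n$ for all $n$. Otherwise, both orders of the limit and the integral give $+\infty$.

**Step 3.** Next, we glue words at the price of changing a few letters. For $F\subseteq\mathcal A^N$, let $F^{[\epsilon]}$ be the set of words that differ from some element of $F$ in at most $\epsilon N$ places. We claim that, for all large $N=n+m$ and all $E\subseteq\mathcal A^n$ and $E'\subseteq\mathcal A^m$,
$$\nu_n(E)\nu_m(E')\le\nu_N\big((E\times E')^{[7\epsilon]}\big)+2\mathrm e^{-N/\epsilon}.\tag{3.9}$$

Put $n_j:=2^jL$ and $\ell_j:=n_j+\lceil2\epsilon n_j\rceil\le(1+3\epsilon)n_j$. Call a tower *regular* if its $j$-th level consists of all subintervals of $[1,N]$ of length $n_j$ that start in a given residue class modulo $\ell_j$. For large $N$, each level then has total length at least $(1-4\epsilon)N$.

Fix a regular tower and let $t_*:=2\lfloor\delta n_J\rfloor$, which does not depend on $N$. Let $\tilde\xi$ be a second evolution, started at time $-t_*$ from $\nu_{(-\infty,n]}\otimes\nu_{(n,\infty)}$.

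We can build $\tilde\xi$ from two independent stationary evolutions, taking the initial letters and updates from the first on $(-\infty,n]$ and from the second on $(n,\infty)$. Apply Lemma 3.2 to $[1,n]$ and to $[n+1,N]$ with $k=\lfloor\epsilon N/(8r)\rfloor$. Since $t_*$ is fixed, we find for large $N$ that
$$\nu_n(E)\nu_m(E')\le\mathbf P\big(\tilde\xi_0|_{[1,N]}\in(E\times E')^{[\epsilon]}\big)+\mathrm e^{-N/\epsilon}.$$
It remains to couple $\xi$ and $\tilde\xi$ so that, except with probability $\mathrm e^{-N/\epsilon}$, they differ at time $0$ on at most $6\epsilon N$ sites of $[1,N]$.

We try the levels in the order $J,J-1,\dots,1$, which is the chronological order of the regions $Q_I$. When level $j$ is tried, we condition on the joint past and couple the updates of the two systems in $Q_I$, independently for each $I\in\mathcal I_j$. By (3.2), this can be done so that $Y_I\ne\tilde Y_I$ has probability at most $2\mathrm e^{-c|I|}$. The trial *succeeds* if the intervals with $Y_I\ne\tilde Y_I$ have total length at most $\epsilon N$, and then no further level is tried. All other updates are shared by the two systems. Each system thus has updates with the correct law.

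Each trial fails with conditional probability at most $4^{N/L}\mathrm e^{-c\epsilon N}$. Hence all of them fail with probability at most $4^N\mathrm e^{-4N/\epsilon}$. On a successful level, $Y_I=\tilde Y_I$ implies $Z_I=\tilde Z_I$. The two systems then agree on $I$ at time $0$, unless $I$ is leaky for one of them. Excluding the event in (3.7) for both systems leaves at most $4\epsilon N+\epsilon N+\epsilon N$ disagreements. This proves (3.9).

**Step 4.** We turn to (ii), using Ruelle–Lanford functions as in [Pf, CJPS]. With $U$ ranging over the open neighbourhoods of $\mu$ in $\mathcal P$, let
$$\overline s(\mu):=\inf_U\limsup_{N\to\infty}\frac1N\log\nu(R_N\in U),$$
and define $\underline s(\mu)$ in the same way with the limit inferior. Both functions are upper semicontinuous. If they coincide, then, $\mathcal P$ being compact, the large deviation principle holds with rate function $-\overline s$ [DZ, Theorem 4.1.11].

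In this step we prove that $\overline s(\mu)\le-h(\mu|\nu)$. We may assume that $h(\mu|\nu)>0$. Let $0<h'<h(\mu|\nu)$ and set
$$\varphi_n:=\min\{\log_+(\mu_n/\nu_n),\,Bn\},$$
with $\varphi_n=0$ where $\mu_n=0$. Then $\int \mathrm e^{\varphi_n}\mathrm d\nu\le2$. By (i), we can fix $B$, independently of $\epsilon$, so that $\int\varphi_n\,\mathrm d\mu>h'n$ for all large $n$. After increasing $L$, the set
$$U:=\Big\{\mu'\in\mathcal P:\int\varphi_{n_j}\mathrm d\mu'>h'n_j\text{ for }j=1,\dots,J\Big\}$$
is a neighbourhood of $\mu$.

Suppose that $R_N(x)\in U$. The sum of $\varphi_{n_j}(x|_I)$ over all $I\subseteq[1,N]$ of length $n_j$ is then at least $h'n_jN-Bn_j^2$. Choosing the best residue class for each $j$, we obtain a regular tower in which every selection satisfies
$$\sum_{I\in\mathcal G}\varphi_{|I|}(x|_I)\ge\frac{h'N}{1+3\epsilon}-Bn_J-B\epsilon N.$$
There are at most $\ell_1\cdots\ell_J$ regular towers. For each of them, apply (3.4) to the set of words with the last property, and bound the product measures by the exponential Markov inequality. Since $2^{N/L}\le \mathrm e^{\epsilon N}$, this gives
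$$\overline s(\mu)\le2\epsilon+\max\Big\{-\frac1\epsilon,\ -\frac{h'}{1+3\epsilon}+B\epsilon\Big\}.$$
Let $\epsilon\to0$ and then $h'\uparrow h(\mu|\nu)$.

**Step 5.** We prove that $\underline s(\mu)\ge-h(\mu|\nu)$. If $\mu$ is ergodic and $h'>h(\mu|\nu)$, then
$$\nu(R_N\in U)\ge \mathrm e^{-Nh'}\mu\big\{x:R_N(x)\in U,\ \mu_N(x_1^N)\le \mathrm e^{Nh'}\nu_N(x_1^N)\big\}.$$
The last probability tends to $1$ by (i) and Birkhoff's theorem. This settles the ergodic case.

We next show that $\underline s$ is concave. Let $\underline s(\mu)$ and $\underline s(\mu')$ be finite, let $\lambda\in(0,1)$, and let $U$ be a neighbourhood of $\lambda\mu+(1-\lambda)\mu'$. Put $n=\lfloor\lambda N\rfloor$ and $m=N-n$. There are neighbourhoods $V$ of $\mu$ and $V'$ of $\mu'$ such that, for small $\epsilon$ and large $N$,
$$\big(\{R_n\in V\}\times\{R_m\in V'\}\big)^{[7\epsilon]}\subseteq\{R_N\in U\}.$$
For $\epsilon$ small enough, the error term in (3.9) is negligible compared with the left-hand side. Concavity follows.

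Being concave and upper semicontinuous, $\underline s$ is an infimum of continuous affine functions. Hence $\underline s(\mu)$ is at least the average of $\underline s$ over the ergodic components of $\mu$. The ergodic case and (3.8) now complete the proof of (ii).

**Step 6.** We prove (iii). Clearly $h(\nu|\nu)=0$. If $\mu\ne\nu$, choose a local function $\phi$ with values in $[0,1]$ and $\eta>0$ such that $\int\phi\,\mathrm d\mu>\int\phi\,\mathrm d\nu+3\eta$.

Consider the first level of a regular tower. If $I$ is good, let $V_I$ be the average of those translates of $\phi$ that are determined by $\xi_0|_I=Z_I$. Otherwise, let $V_I=1$. For $\epsilon$ small and $L$ and $N$ large, the integral of $\phi$ against $R_N(\xi_0)$ exceeds the average of the $V_I$ by at most $\eta$. Moreover, (3.1) and (3.3) give
$$\mathbf E[V_I\mid\mathcal H_I]\le\int\phi\,\mathrm d\nu+\eta,$$
and the other variables $V_H$ are $\mathcal H_I$-measurable. By the Azuma–Hoeffding inequality, the probability that $\int\phi\,\mathrm dR_N>\int\phi\,\mathrm d\nu+3\eta$ decays exponentially in $N$. Thus $h(\mu|\nu)=-\overline s(\mu)>0$.

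**Step 7.** Finally, we prove (iv) by the usual Borel–Cantelli scheme [Ko, CDEJR]. Fix $x$ for which $\chi(x)$ exists. The union bound $\nu\{y:W_n(x,y)\le m\}\le m\,\nu_n(x_1^n)$ gives $\liminf\frac1n\log W_n\ge\chi(x)$ for $\nu$-almost all $y$.

For the opposite bound, assume that $\chi(x)<\infty$. Let $t=\lfloor n^{3/2}\rfloor$, and let $I_l$ be the interval of length $n$ starting at $3ln^2$. Consider the updates during $(-t,0]$ centred within distance $n^2$ of $I_l$. Let $F_l$ be the event that they contain no chain of length $\lfloor n^2/(2r)\rfloor$ and that, applied to $\xi_{-t}$, they produce $x_1^n$ on $I_l$.

By Lemma 3.2, $F_l$ implies that $\xi_0|_{I_l}=x_1^n$. Given $\xi_{-t}$, the events $F_l$ are independent. For large $n$, each has probability at least
$$\nu_n(x_1^n)-\mathrm e^{b_n-\gamma t}-\mathrm e^{-n^2}\ge\tfrac12\nu_n(x_1^n).$$
Therefore $\nu\{y:W_n(x,y)>3mn^2\}\le\exp(-m\,\nu_n(x_1^n)/2)$. This is summable in $n$ for $m=\lceil \mathrm e^{n\chi'}\rceil$ and any $\chi'>\chi(x)$. ∎

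**Remark 3.3.** An upper-decoupled measure satisfies (3.4) with $J=1$, as one sees by iterating (1.2) along a single level. Theorem 2.1 therefore also recovers the almost sure limit obtained for such measures in [Ra].

## 4 Counterexamples

We first show that Theorem 3.1 is special to dimension one, however fast the exponential relaxation.

**Theorem 4.1.** *For all $d\ge2$ and $\gamma>0$, there is a probabilistic cellular automaton on $\mathbb Z^d$ satisfying (1.1) with $b_n=d\log n$, and a letter $\star$, such that*
$$\limsup_{n\to\infty}\frac1{n^d}\log\nu(\text{all sites of }\Lambda_n\text{ carry }\star)>-\infty,\tag{4.1}$$
$$\liminf_{n\to\infty}\frac1{n^d}\log\nu(\text{at least half of the sites of }\Lambda_n\text{ carry }\star)=-\infty.\tag{4.2}$$
*Consequently, the density of $\star$ satisfies no large deviation principle at speed $n^d$. If $\mu$ is the point mass at the constant configuration $\star$, then $n^{-d}\log(\mu_n/\nu_n)$ has no limit at that configuration, so the specific relative entropy of $\mu$ with respect to $\nu$ does not exist.*

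The automaton will check computations that the noise happens to guess. We encode them in tiles, following an idea that goes back to H. Wang [Wa].

Fix a finite alphabet $\Gamma$ and a finite set of *colours*. A *record* $(w,z,t)$ consists of a word $w$ over $\Gamma$, a position $z\in\mathbb Z^d$ and a time $t\in\mathbb Z$. At time $t$, it *covers* the $|w|+2$ sites $z,z+e_1,\dots,z+(|w|+1)e_1$. We call $|w|+2$ its *size*.

A *rule* consists of $p\ge0$ vectors $v_1,\dots,v_p$ and a set of tuples of words $(w;w_1,\dots,w_p)$ with $|w_i|\le|w|+1$. For each such tuple, it allows $(w,z,t)$ to be inferred from the *premises* $(w_i,z-v_i,t-1)$. It may also require a given colour at $(z,t)$.

We only allow rules that a finite automaton can check, in the following sense. Append an end mark $\dashv$ to each word of the tuple, pad with blanks $\square$ to length $|w|+2$, and stack the rows with $w$ on top. The resulting strings of columns must form a regular language.

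**Lemma 4.2.** *Fix finitely many rules, a word $w_\star$, an integer $B$ and $\gamma>0$. There exist $q>0$ and a probabilistic cellular automaton satisfying (1.1) with $b_n=d\log n$, whose noise assigns a colour to each space-time site. There is also a notion of a record being* present*, determined by the states of the sites it covers. In the stationary evolution, the following hold.*

*(a) Each present record is inferred by some rule from present premises, and the colour requirement of that rule is met.*

*(b) The probability that there are $k$ present records, the first at a given $(z,t)$ and each of the others a premise of the preceding one, is at most $\mathrm e^{-\gamma k}$.*

*(c) Let $\mathcal D$ be a finite set of records at times later than $s$, covering no space-time site more than $B$ times. Suppose that each can be inferred from premises that are in $\mathcal D$ or are present at time $s$, with compatible colour requirements. Given $\xi_s$, all of $\mathcal D$ is present with probability at least $q^{S}$, where $S$ is the total size of $\mathcal D$.*

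*(d) The letter $\star$ appears at $(z,t+1)$ only if $(w_\star,z,t)$ is present. Given $\xi_t$, it appears at $k$ prescribed such sites with probability at least $q^k$.*

*Proof.* For each rule, choose a finite automaton that checks it and never returns to its initial state. A *tile* consists of a rule, one transition (state, column, state) of its automaton, and track numbers $\beta_1,\dots,\beta_p\in[1,B]$. Its *letter* is the top entry of the column. A tile with letter $\square$ must end in an accepting state. A tile is *initial* if it begins in the initial state.

A tile $\theta$ *matches* a tile $\theta'$ if they have the same rule and track numbers, $\theta$ ends in the state in which $\theta'$ begins, and $\theta'$ has letter $\square$ exactly when $\theta$ has letter $\dashv$.

A state in $\mathcal A$ is either $\star$, which holds no tile, or a list of $B$ *tracks*, each holding one tile or nothing. The record $(w,z,t)$ is *present* if, on one track, the sites it covers hold tiles with letters $w\dashv\square$, the first being initial and each matching the next. These tiles then form an accepting run for a tuple $(w;w_1,\dots,w_p)$.

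At each time, each site $y$ independently draws a uniform colour and a *proposal*. With probability $1-\pi$, the proposal is the empty state, in which all tracks hold nothing. Otherwise it is uniform in $\mathcal A$. A proposed tile $\theta$ is kept if it passes two tests.

- If $\theta$ is initial and its rule requires a colour, then $y$ has drawn that colour.
- Whenever the entry of $\theta$ for the $i$-th premise is some $\alpha\neq\square$, the previous configuration holds a tile with letter $\alpha$ on track $\beta_i$ at $y-v_i$. That tile matches its right neighbour on the same track, and it is initial if $\theta$ is.

A proposed $\star$ is kept if $w_\star$ was present at $y$ at the previous time. Whatever is not kept is erased.

This defines a probabilistic cellular automaton of some range $r$, which does not depend on $\pi$. If a record is present, the tests passed by its tiles say precisely that its premises were present and that its colour is correct. This proves (a).

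Take $\pi:=\mathrm e^{-\gamma}(2r+1)^{-d}$. Consider backward paths of $k$ space-time sites from $(z,t)$, with spatial steps of length at most $r$ in the maximum norm. The probability that some such path has only nonempty proposals is at most $\mathrm e^{-\gamma k}$, which gives (b). If there is no such path, then $\xi_t(z)$ does not depend on $\xi_{t-k}$, which gives (1.1).

Let $q$ be the least probability of a pair (colour, proposal). The records of $\mathcal D$ at a given time cover horizontal intervals that overlap at most $B$ times. They can therefore be assigned to $B$ tracks without overlap. Prescribing the corresponding proposals and colours at the covered sites gives (c). Assertion (d) is immediate. ∎

*Proof of Theorem 4.1.* Let $d=2$ at first. We use the colours $0,1,2$ and take $B=20$.

**Step 1.** We describe the rules. A *token* of type $\mathsf X\in\{\mathsf A_0,\mathsf A_1,\mathsf A_2,\mathsf S\}$ and rank $j\ge0$ is the word $\mathsf X(j):=\mathsf X0^j$. We set $w_\star:=\mathsf S(0)$. Tokens arise only in the following ways.

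1. For $i=0,1,2$, the token $\mathsf A_i(0)$ needs no premise, but requires the colour $i$.
2. For $i=1,2$, the token $\mathsf A_i(j+1)$ at $z$ comes from tokens $\mathsf A_i(j)$ at all three positions $z$ and $z\pm3^je_i$, exactly $3^j+1$ steps earlier.
3. The token $\mathsf A_0(j+1)$ at $z$ comes from $\mathsf A_0(j)$ at $z$, two tokens $\mathsf A_1(j)$ at $z\pm3^je_1$ and two tokens $\mathsf A_2(j)$ at $z\pm3^je_2$, exactly $3^j+1$ steps earlier.
4. If $j\ge8$ is a power of $2$, then $\mathsf S(j)$ at $z$ may come from $\mathsf A_0(j)$ at $z$, exactly $2+\log_2j$ steps earlier.
5. For any $v\in\{0,1\}^2$, the token $\mathsf S(j)$ at $z+2^jv$ may come from $\mathsf S(j+1)$ at $z$, exactly $2^j+1$ steps earlier.

Items 2, 3 and 5 are implemented by *messengers*. A messenger consists of a header letter, which specifies a token type and a direction $v$, followed by a counter with $j$ digits. The counter is in base $b=3$ for the types $\mathsf A_i$, and in base $b=2$ for the type $\mathsf S$. A token $\mathsf A_i(j)$ or $\mathsf S(j+1)$ at $z$ yields a messenger at $z+v$ with counter $0$. At each further step, the messenger moves by $v$ and its counter increases by $1$. It reaches $z+b^jv$ with counter $b^j-1$. The new token is then inferred, in place, from the required messengers with full counters.

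For item 4, a token $\mathsf A_0(j)$ with $j\ge8$ yields the word $\mathsf T1^j$. A word with header $\mathsf T$ and a positive even number of $1$'s yields the word in which every second $1$ is replaced by $0$. Such a word with $j$ digits and exactly one $1$ yields $\mathsf S(j)$.

These are finitely many rules, and each can be checked by a finite automaton. We apply Lemma 4.2 to them.

**Step 2.** We prove (4.1). Let $m\ge8$ be a power of $2$ and let $n=2^m$. Consider the derivation $\mathcal D$ that builds $\mathsf A_0(m)$ at $(1,1)$ from a cross of tokens of rank $0$, converts it into $\mathsf S(m)$, and splits it repeatedly until $\mathsf S(0)$ sits at every site of $\Lambda_n$. Its colour requirements are compatible.

At any one time, its records have size at most $j+4$ for some $j$. They form at most five groups, each occupying distinct points of a translate of $b^j\mathbb Z^2$ with $b\in\{2,3\}$. No site is therefore covered more than $5\lceil(j+4)/2^j\rceil\le20$ times. Up to an absolute constant, the total size of $\mathcal D$ is at most
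$$\sum_{j<m}3^{m-j}\,3^j(j+1)+m\log_2m+\sum_{j<m}4^{m-j}\,2^j(j+1)=O(4^m).$$
By (c) and (d), all of $\Lambda_n$ carries $\star$ with probability at least $q^{O(n^2)}$.

**Step 3.** We prove (4.2). By (a) and induction, a token $\mathsf A_0(j)$ present at $z$ forces a cross of colours at an earlier time, with a delay that depends only on $j$. The site $z$ has colour $0$, and the sites $z+ke_i$ with $0<|k|\le(3^j-1)/2$ have colour $i$.

Two such crosses at the same time cannot have distinct centres within distance $(3^j-1)/2$ in the maximum norm. Indeed, either one centre would lie on an arm of the other cross, or a horizontal arm would meet a vertical arm. Hence distinct simultaneous tokens $\mathsf A_0(j)$ are at distance at least $3^j/2$.

By (b), all derivations of present records are almost surely finite. Each $\star$ at time $0$ thus descends through item 4 from a *root* $\mathsf A_0(j)$, where $j\ge8$ is a power of $2$. The root is present at a time that depends only on $j$, and it accounts only for stars in a square of side $2^j$ with a corner at the root. Roots of rank $j$ therefore account for at most
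$$4^j\Big(\frac{2(n+2^j)}{3^j}+1\Big)^2\le8\Big(\frac49\Big)^jn^2+18\cdot4^j$$
stars in $\Lambda_n$.

Now let $m\ge8$ be a power of $2$ and take $n=8^{m/2}$. The roots of rank at most $m$ account for at most $n^2/40+24\cdot4^m<n^2/4$ stars. If at least a quarter of $\Lambda_n$ carries $\star$, some star must have a root of rank at least $2m$. That root has a line of at least $3^{2m-1}$ successive premises. By (b),
$$\nu(\text{at least a quarter of }\Lambda_n\text{ carries }\star)\le n^2\exp(-\gamma9^m/3).\tag{4.3}$$
Since $9^m/n^2=(9/8)^m\to\infty$, this proves (4.2) for $d=2$.

**Step 4.** For $d\ge3$, run independent copies of the planar automaton on parallel planes. Then (1.1) and (4.1) persist. If half of $\Lambda_n$ carries $\star$, then at least a third of its $n^{d-2}$ planar sections have density at least $1/4$. Thus (4.2) follows from (4.3), independence and a union bound over the sets of sections.

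Suppose that the density of $\star$ satisfied a large deviation principle. The upper bound for the closed set $\{1\}$, together with (4.1), would make the rate at $1$ finite. The lower bound for the open subset $(1/2,1]$ of $[0,1]$ would then contradict (4.2). Finally, (4.1) and (4.2) show that $-n^{-d}\log\nu_n(\star\cdots\star)$ has a finite limit inferior and an infinite limit superior. ∎

In dimension one, the same construction shows that Theorem 3.1 cannot be reached through (1.2). It also shows that the rate function must be defined through the almost sure limit: some extra assumption is needed in the last assertion of Theorem 3.1(i).

**Proposition 4.3.** *There is an exponentially ergodic probabilistic cellular automaton on $\mathbb Z$ whose stationary measure $\nu$ is not upper decoupled. Moreover, for some $\mu\in\mathcal P$,*
$$h(\mu|\nu)<\infty\qquad\text{and}\qquad\lim_{n\to\infty}\frac1n\int\log\frac{\mu_n}{\nu_n}\,\mathrm d\mu=\infty.$$

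*Proof.* Apply Lemma 4.2 with $B=2$ and the following rules; colours and $\star$ play no role. The word $\mathsf C0^\ell$ needs no premise, and it counts upwards in binary without moving. The word $\mathsf C1^\ell$ yields $u_\ell:=\mathsf D1^\ell$. The word $u_\ell$ at $z$ yields $u_\ell$ at $z$, and also at $z+1$.

Let $n=\ell+3$, and let $E_n$ be the event that $u_\ell$ is present at position $1$. It depends only on the sites in $[1,n]$. By (a), (b) and (c),
$$0<\nu(E_n)\le\exp(-\gamma2^{n-3}).$$
Once $u_\ell$ is present, we can keep it in place while sending a copy $s$ sites to the right. By (c) and stationarity,
$$\nu(E_n\cap T^{-s}E_n)\ge q^{2ns}\nu(E_n).$$
For $s=n+\tau_n$, condition (1.2) would bound the left-hand side by $\mathrm e^{c_n}\nu(E_n)^2$. This is impossible for large $n$.

Next, one counter followed by $\ell$ rounds of doubling produces $2^\ell$ adjacent copies of $u_\ell$. In the round in which the copies travel a distance $2^in$, there are $2^{\ell-i}$ records at each time. Each round thus has total size $n^22^\ell$, and no site is covered more than twice. The whole derivation has size $O(n^32^\ell)$ and fills $n2^\ell$ sites.

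Run such derivations side by side. Two more steps of copying in place, with prescribed proposals, put all copies on the first track, with identical tiles and with the second track empty. Hence there is an $n$-periodic configuration in $E_n$ along whose orbit $\chi\le Cn^2$, with $C$ independent of $n$.

Let $\mu$ be the mixture of the uniform measures on these orbits, for $n\ge4$, with weights proportional to $n^{-4}$. By (3.8), $h(\mu|\nu)<\infty$. On the other hand, $\mu(E_n)\ge c'n^{-5}$ for some $c'>0$, and so
$$\int\log\frac{\mu_n}{\nu_n}\,\mathrm d\mu\ge c'\gamma\, n^{-5}2^{n-3}-n\log|\mathcal A|.\qquad∎$$

**Remark 4.4.** We leave two questions open. The first is whether Theorem 3.1 survives under uniform ergodicity at a slower than exponential rate. Our proof needs each scale to contribute a cost per unit length that is bounded below. The second is whether Theorem 4.1 has an analogue in continuous time. Our construction relies on the exact timing that synchronous updates provide.
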